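\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Memory Cost of Purely Private Mean Estimation\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under approximate differential privacy, the mean of a $d$-dimensional Gaussian can be estimated from $\tO(d)$ samples by adding noise to a running sum. Under pure differential privacy the same method needs about $d^{3/2}$ samples, and the known estimators that use $\tO(d)$ samples solve large optimization problems over the data set. We prove that some such contrast is unavoidable. For constant accuracy and privacy, the number of samples needed by a purely private estimator with $B\ge d\,\mathrm{polylog}(d)$ bits of memory is $\widetilde\Theta(d+(d^5/B)^{1/3})$. The lower bound is unconditional, and it holds for multiple passes when $B$ is memory times passes. A sample-optimal one-pass estimator therefore needs $\widetilde\Omega(d^2)$ bits, essentially the size of its input. The matching algorithm checks a spectral certificate of robustness on a sketch and then adds Gaussian noise. At its smallest memory it runs in nearly linear time and uses $\tO(d^{4/3})$ samples.
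\end{abstract}

\section{Introduction}

\subsection{Background and Problem Statement}

An estimator is $(\epsilon,\delta)$-differentially private if replacing one record changes the probability of any outcome by at most a factor $e^\epsilon$ and an additive $\delta$. The case $\delta=0$ is called pure privacy. The basic high-dimensional task is to take $n$ samples from $\cN(\mu,I_d)$, where $\|\mu\|\le R$, and privately release $\hat\mu$ with
\[\|\hat\mu-\mu\|\le\alpha .\]

Dhar and Huang \cite{DH} proposed to solve this task with the \emph{certificate of robustness} from robust statistics: verify that the empirical covariance has small spectral norm, then add Gaussian noise to the mean. They aimed for privacy that is statistically cheap in high dimensions and adds no computational burden. Their sensitivity bound is derived only for data sets close to a Gaussian sample, whereas privacy concerns all data sets, and we do not use their theorems. Their proposal nevertheless raises a sharp question. Is a spectral certificate only one route to privacy, or must every good private estimator pay for one? If it must, what is the lowest price?

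When $\delta$ is inverse polynomial, no certificate is needed. For $R=1$, clipping the samples and adding Gaussian noise to their sum takes one pass, $\tO(d)$ bits of memory, and $\tO(d/\alpha^2+d\sqrt{\log(1/\delta)}/(\alpha\epsilon))$ samples. When $\delta=0$, Laplace noise is just as cheap to compute, but it raises the second term to $d^{3/2}/(\alpha\epsilon)$. Sample complexity nearly linear in $d$ is possible under pure privacy, even in polynomial time \cite{HKM,HKMN}, but those algorithms sample from distributions defined by semidefinite programs over the data.

We determine the price in memory. The \emph{cost} of a run is its memory in bits times its number of passes over the data (Definition \ref{def:stream}).

\begin{theorem}\label{thm:main}
Let $\epsilon=1$, $R=1$, $\alpha\le 1/50$, and $B\ge d\log^{C}(d/\alpha)$ for a suitable absolute constant $C$. The least number of samples with which an $\epsilon$-differentially private algorithm can, with probability $2/3$, have error at most $\alpha$ and cost at most $B$ is
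\[\widetilde\Theta\left(\frac d{\alpha^2}+\Big(\frac{d^5}{\alpha^4B}\Big)^{1/3}\right).\]
\end{theorem}

Our contributions are as follows, stated here for constant $\alpha$ and $\epsilon$.
\begin{itemize}
\item We show that pure privacy with $\tO(d)$ samples has cost $\widetilde\Omega(d^2)$, while approximate privacy with inverse-polynomial $\delta$ has cost $\tO(d)$. No hardness assumption is used. This rules out every method that keeps polylogarithmically many vectors, at polylogarithmic precision, for polylogarithmically many passes, whatever noise it adds.
\item We prove the lower bound for all small $\delta$. With $\tO(d)$ samples the cost is $\widetilde\Omega(d\min\{d,\log(1/\delta)\})$.
\item We obtain the same bounds for the communication per user in interactive secure aggregation, even when a trusted server adds the noise.
\item We match the pure-privacy lower bound along the whole curve. With $\tO(d)$ bits, our algorithm uses $\tO(d^{4/3})$ samples and expected time $\tO(nd)$. To our knowledge, published purely private estimators with nearly linear running time need about $d^{3/2}$ samples.
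\end{itemize}

\subsection{Related and Prior Work}

\paragraph{Robust Statistics} The spectral certificate and the filter built on it are due to Diakonikolas et al.\ \cite{DKK16,DKK17}; see also \cite{LRV}. Robust mean estimation is possible in nearly linear time \cite{DHL}, and also in nearly linear memory \cite{DKPP}. These algorithms check the certificate with random vectors and accept a small chance of missing a large eigenvalue. Our results rest on the fact that pure privacy needs this chance to be exponentially small in $d$.

\paragraph{Differential Privacy} Clip-and-noise estimators are analyzed in \cite{KLSU}. Pure privacy with $\tO(d)$ samples was first obtained in exponential time \cite{BKSW}, and then in polynomial time by Hopkins, Kamath, and Majid \cite{HKM}. General reductions from privacy to robustness followed \cite{HKMN,AUZ}, and \cite{Structured} treats further problems in polynomial time. In the other direction, Georgiev and Hopkins \cite{GH} showed that private estimators with very high success probability are robust, and derived conditional computational gaps for sparse estimation. Our lower bound uses group privacy in the same spirit, as does the packing method \cite{HT}.

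Our algorithm borrows several ideas. Testing before releasing is from \cite{DL}. Using subsampling to strengthen a weaker privacy guarantee appears in \cite{LQS,GHLP}. Optimizing over nearby data sets with a distance penalty underlies private extensions \cite{BCSZ} and the inverse sensitivity mechanism \cite{AD}. Absorbing a tiny failure probability by mixing in a uniform output is a known device; see \cite{LWMW}.

\paragraph{Memory Constraints} Communication and memory lower bounds for non-private estimation include \cite{BGMNW,DS}, and sketches of the spectral norm are studied in \cite{LW}. Privacy is known to increase memory requirements for a specially designed problem under cryptographic assumptions \cite{DSWZ}, and unconditionally for user-level streaming problems such as counting distinct elements \cite{ELM}. The communication needed for approximately private mean estimation by secure aggregation is studied in \cite{CCKS}. We know of no earlier superlinear memory lower bound for private mean estimation. Our Lemma \ref{lem:shift} is a relative of Borell's reverse hypercontractivity \cite{Borell}, and we derive it from Talagrand's transportation inequality \cite{T96}.

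\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The letters $c,C$ denote positive absolute constants, and $d$ is assumed larger than an absolute constant. The notation $\tO$ hides powers of $\log(dR/(\alpha\epsilon))$. Sub-Gaussian distributions have parameter $O(1)$.

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy \cite{DMNS}]
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all events $E$ and all $X,X'\in(\R^d)^n$ that differ in one sample. If $\delta=0$, it is $\epsilon$-differentially private.
\end{definition}

\begin{fact}[Group privacy]\label{fact:group}
If $X,X'$ differ in at most $k$ samples, then $\Pr[\mathcal M(X)\in E]\le e^{k\epsilon}(\Pr[\mathcal M(X')\in E]+k\delta)$.
\end{fact}

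\subsection{Mean Estimation with Bounded Memory}

\begin{definition}[Streaming estimator]\label{def:stream}
A streaming estimator reads $x_1,\dots,x_n$ in order, in one or more passes. It has a secret random tape $\omega$, which it may reread for free, and it knows its position and pass number. Between samples it keeps only a bit string, its state. The next state is any measurable function of this information and the current sample. At the end of a pass it may halt and release an output, as determined by $\omega$, the pass number, and the state.

The \emph{cost} of a run is the number of passes times the largest state length, the latter counted as at least $1$. The estimator is \emph{$(\alpha,B)$-accurate} on a distribution if, on independent samples from it, with probability at least $2/3$ the output is within $\alpha$ of the mean and the cost is at most $B$.
\end{definition}

Only the output has to be private. Running time is unrestricted, and so is the cost of the remaining runs.

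We use three published results.

\begin{fact}[Transportation inequality \cite{T96}]\label{fact:T2}
Let $\gamma$ be a standard Gaussian measure and let $\gamma(A)>0$. There is a coupling of $Z\sim\gamma$ and $Y\sim\gamma(\cdot\mid A)$ whose expected squared Euclidean distance is at most $2\ln(1/\gamma(A))$.
\end{fact}

\begin{fact}[Covariance concentration {\cite[Section 4.7]{V}}]\label{fact:cov}
If $z_1,\dots,z_q\in\R^k$ are independent, centered, and sub-Gaussian with identity covariance, then $\E\|\sum_i(z_iz_i^T-I)\|\le C(\sqrt{qk}+k)$.
\end{fact}

\begin{fact}[Selecting characters \cite{T98}]\label{fact:char}
Any large set of $q$ characters of a finite abelian group has a subset of size at least $cq$ on whose span $\|f\|_{L_2}\le C\sqrt{\log q\log\log q}\,\|f\|_{L_1}$.
\end{fact}

Apply Fact \ref{fact:char} to the Walsh functions. We obtain a power of two $d'=O(d)$ and a matrix $\Phi\in\R^{d'\times d}$, made of $d$ columns of the orthogonal Walsh--Hadamard matrix, such that
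\begin{equation}\label{eq:spread}
\|\Phi u\|=\|u\|,\qquad \|\Phi u\|_1\ge\vartheta\sqrt{d'}\,\|u\|\quad\text{for all }u,\qquad\text{where }\vartheta=c/\log d .
\end{equation}
Multiplication by $\Phi$ takes $O(d\log d)$ operations. The choice of columns depends only on $d$, and our algorithm takes it as $O(d)$ bits of fixed advice.

\section{Memory Lower Bound}\label{sec:lower}

The idea is to take a Gaussian sample with mean $\mu'$ and alter a few of its points, so that the average moves to $\mu=\mu'+\beta g$ for a random vector $g$. By group privacy, the output can follow this move only with exponentially small probability. We show that an algorithm of small cost mistakes the altered data for an honest sample with mean $\mu$ much more often than that.

Three lemmas are needed, and their proofs are in the Appendix. The first is the usual rectangle property of communication protocols.

\begin{lemma}\label{lem:transcript}
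Split the input of a streaming estimator into $M$ consecutive blocks, and let $B$ be a positive integer. There is a function $t=t(\omega,X)$, the transcript, that takes at most $e^{4MB}$ values and has the following properties.
\begin{enumerate}
\item For fixed $\omega$, each level set of $t$ is a product $A_1\times\dots\times A_M$ over the blocks.
\item Certain pairs $(\omega,t)$, called complete, determine the output. Every run of cost at most $B$ gives a complete pair.
\end{enumerate}
\end{lemma}

View a block of $\ell$ samples as a matrix in $\R^{\ell\times d}$, and let $\gamma$ be the standard Gaussian measure on such matrices. For $v\in\R^\ell$ with $\|v\|<1$ and $g\in\R^d$, let $\gamma_{v,g}$ be the law of a matrix with independent columns, the $j$th being $\cN(g_jv,\,I-vv^T)$. Under $\gamma_{v,g}$, row $i$ has mean $v_ig$. The covariance is reduced by just enough that averaging over $g\sim\cN(0,I_d)$ gives back $\gamma$. So no test on a single block can detect the change. The next lemma says that a large set also loses little measure for typical $v$ and $g$.

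\begin{lemma}\label{lem:shift}
Let $v\in\R^\ell$ be random, with $\|v\|^2\le1/2$ always and $\E vv^T\preceq\zeta I$. Let $g\sim\cN(0,I_d)$ be independent of $v$. For every set $A$ with $\gamma(A)>0$,
\[\E_{v,g}\ln\frac{\gamma(A)}{\gamma_{v,g}(A)}\le2\zeta\ln\frac1{\gamma(A)} .\]
\end{lemma}

The last lemma fixes the parameters. Each block has $\ell$ samples, of which $\kappa$ will be altered.

\begin{lemma}\label{lem:params}
Suppose $\alpha^2\le\epsilon\le1$, $1\le D\le d$, and $d/\alpha^2\le n\le d\sqrt D/(400\alpha\epsilon)$. Set
\[\beta=\frac{\alpha\sqrt D}{d},\quad w=\Big\lceil\frac{200\epsilon n}{D}\Big\rceil,\quad\kappa=\Big\lfloor\frac{10^{-5}Dd^2}{(\alpha\epsilon n)^2}\Big\rfloor,\quad\ell=w\kappa,\quad M=\lceil n/\ell\rceil .\]
Then $\kappa\ge1$, $M\ell\le2n$, $M\kappa\le D/(100\epsilon)$, and $Md(\beta^2\ell)^2\le D/200$. If $K$ is a uniformly random $\kappa$-subset of $[\ell]$ and $v=\beta(w\one_K-\one)$, then $\|v\|^2\le1/2$ and $\E vv^T\preceq\beta^2wI$.
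\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\alpha^2\le\epsilon\le1$, and suppose that $D=\min\{d,\ln(\epsilon/\delta)\}$ exceeds a sufficiently large absolute constant, where $D=d$ if $\delta=0$. Let $B\ge d$ be an integer. If an $(\epsilon,\delta)$-differentially private streaming estimator on $n$ samples is $(\alpha,B)$-accurate on $\cN(\mu,I_d)$ for all $\|\mu\|\le50\alpha$, then
\[n\ge c\left(\frac d{\alpha^2}+\Big(\frac{D\,d^4}{\epsilon^2\alpha^4B}\Big)^{1/3}\right).\]
\end{theorem}

\begin{proof}
The bound $n\ge cd/\alpha^2$ is the classical one and holds without privacy. By appending samples that the algorithm ignores, we may assume $n\ge d/\alpha^2$, at the loss of a constant factor. If $n>d\sqrt D/(400\alpha\epsilon)$, then $n^3\ge n^2d/\alpha^2\ge cDd^3/(\epsilon^2\alpha^4)$, which suffices because $B\ge d$. Otherwise take the parameters of Lemma \ref{lem:params}, pad the input to $M\ell$ samples, and let $t$ be the transcript for $M$ blocks of length $\ell$.

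\emph{Four experiments.} In each experiment we independently draw the tape $\omega$, a vector $g\sim\cN(0,I_d)$, and uniform $\kappa$-subsets $K_1,\dots,K_M$ of the rows of the $M$ blocks. We call these rows marked, and put $v_j=\beta(w\one_{K_j}-\one)$. There are two means, always related by $\mu=\mu'+\beta g$. Let $s=40\alpha/\sqrt d$.
\begin{itemize}
\item[$Q$:] Draw $\mu\sim\cN(0,s^2I)$ independently of the above. The samples are independent $\cN(\mu,I)$.
\item[$P_2$:] Draw $\mu'\sim\cN(0,s^2I)$ independently of the above. Block $j$ is $\one\mu^T+Z_j$, with independent $Z_j\sim\gamma_{v_j,g}$.
\item[$P_1$:] Draw $\mu'$ as in $P_2$. The unmarked rows are independent $\cN(\mu',I)$. Given everything else, the marked rows have the same conditional law as in $P_2$.
\item[$P_0$:] Draw $\mu'$ as in $P_2$. All rows are independent $\cN(\mu',I)$.
\end{itemize}
Let $E^*$ be the event that the output $\hat\mu$ satisfies
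\[\ip{\hat\mu-\mu'}{g}>\tfrac15\sqrt D\,\|\hat\mu-\mu'\| .\]
Let $E$ be the event that $E^*$ holds and $(\omega,t)$ is complete. Then $E$ is determined by $(\mu,g,\omega,t)$.

\emph{Accuracy makes $E$ likely under $Q$.} Under $Q$, the vector $g$ is independent of $\mu$ and of the run. With probability at least $2/3-0.03$, all of the following hold: $\|\mu\|\le50\alpha$; the cost is at most $B$; $\|\hat\mu-\mu\|\le\alpha$; $|\ip{\hat\mu-\mu}g|\le3\alpha$; and $0.9\le\|g\|/\sqrt d\le1.1$. Since $\hat\mu-\mu'=\hat\mu-\mu+\beta g$, we then have
\[\ip{\hat\mu-\mu'}g\ge(0.81\sqrt D-3)\alpha,\qquad\|\hat\mu-\mu'\|\le2.1\alpha .\]
Hence $Q(E)\ge1/2$.

\emph{Privacy makes $E$ unlikely under $P_2$.} Under $P_0$, the vector $g$ is independent of $\hat\mu-\mu'$, so $P_0(E^*)\le e^{-D/50}$. Given $\mu'$, $g$, and the marks, the inputs in $P_0$ and $P_1$ can be coupled to differ only in the $k=M\kappa\le D/(100\epsilon)$ marked rows. Since $\delta\le\epsilon e^{-D}$, Fact \ref{fact:group} gives
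\[P_1(E^*)\le e^{D/100}\big(e^{-D/50}+De^{-D}/100\big)\le2e^{-D/100}.\]
Under $P_2$, with the same conditioning, an unmarked row has mean $\mu-\beta g=\mu'$. In each column of each block, the unmarked entries have covariance $I-\beta^2\one\one^T$. So $P_2$ differs from $P_1$ only in that $Md$ independent Gaussian coordinates have variance $1-x$ instead of $1$, where $x=\beta^2(\ell-\kappa)\le\|v_j\|^2\le1/2$. The likelihood ratio of $\cN(0,1-x)$ to $\cN(0,1)$ has second moment $(1-x^2)^{-1/2}\le e^{x^2}$. By Cauchy--Schwarz and Lemma \ref{lem:params},
\[P_2(E)^2\le P_1(E^*)\,e^{Mdx^2}\le2e^{-D/200}.\]
Let $\mathcal K$ be the relative entropy of $Q$ with respect to $P_2$ on the variables $(\mu,g,K_1,\dots,K_M,\omega,t)$. By data processing, and because $D$ is large,
\begin{equation}\label{eq:kl-lower}
\mathcal K\ge Q(E)\ln\frac1{P_2(E)}-\ln2\ge\frac D{800}-1\ge\frac D{1000}.
\end{equation}

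\emph{Small cost makes $\mathcal K$ small.} We use the chain rule. The variables $g,K_1,\dots,K_M,\omega$ have the same law in both experiments. Given them, $\mu$ is $\cN(0,s^2I)$ under $Q$ and $\cN(\beta g,s^2I)$ under $P_2$. This contributes $\beta^2d/(2s^2)=D/3200$.

Now fix $\mu$ and $\omega$. After subtracting $\mu$ from each row, the inputs with transcript $t$ form a product $\prod_jA_j^t$. Its probability is $q_t=\prod_j\gamma(A_j^t)$ under $Q$ and $\prod_j\gamma_{v_j,g}(A_j^t)$ under $P_2$. Under $Q$, the marks and $g$ are independent of $(\mu,\omega)$. By Lemma \ref{lem:shift}, the transcript therefore contributes
\[\sum_{t:\,q_t>0}q_t\sum_{j=1}^M\E_{v_j,g}\ln\frac{\gamma(A_j^t)}{\gamma_{v_j,g}(A_j^t)}\le2\beta^2w\sum_{t:\,q_t>0}q_t\ln\frac1{q_t}\le8\beta^2wMB\le\frac{16\beta^2nB}{\kappa}.\]
Comparing with \eqref{eq:kl-lower} gives $16\beta^2nB/\kappa\ge D/2000$. That is,
\[B\ge\frac{\kappa\,d^2}{32000\,\alpha^2n}\ge\frac{c\,Dd^4}{\epsilon^2\alpha^4n^3}.\qedhere\]
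\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:lower}, let $\alpha$ and $\epsilon$ be constants. If $n=\tO(d)$, then $B=\widetilde\Omega(dD)$. If $B=\tO(d)$, then $n=\widetilde\Omega(dD^{1/3})$. For pure privacy these bounds are $\widetilde\Omega(d^2)$ and $\widetilde\Omega(d^{4/3})$.
\end{corollary}

In a \emph{secure aggregation protocol}, each user holds one sample. In each round, every user computes an element of a fixed finite abelian group from their sample, the random tape, and the earlier sums. The server learns the sum of these elements. The output is a function of the sums and the tape.

\begin{corollary}
Theorem \ref{thm:lower} also holds for secure aggregation protocols in which each user sends at most $B$ bits in total.
\end{corollary}
\begin{proof}
Let the transcript list the partial sum of each block in each round. It has at most $MB$ bits and both properties in Lemma \ref{lem:transcript}. The proof above uses nothing else about the model.
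\end{proof}

\section{Purely Private Mean Estimation in Small Memory}\label{sec:upper}

We now match the lower bound. The main routine takes a center $\mu_0$ and a radius $\varrho\in[\alpha,R]$ with $\|\mu-\mu_0\|\le\varrho$, and improves the center using a batch of $N$ samples. Its privacy does not depend on this promise. We assume $\alpha,\epsilon\le1\le R$.

We first build a mechanism for which \emph{adding} a sample raises the probability of any event by at most a constant factor. Running it on a random subsample then gives pure privacy. The mechanism combines a sketched certificate with a corrected Gaussian release. The lemmas are again proved in the Appendix.

\paragraph{The sketched certificate.} Fix an integer $b$ with $200/\vartheta^2\le b\le d$, and put
\[\eta=N^{-2},\qquad\Lambda=d\ln(6N)+\ln(1/\eta),\qquad J=\Big\lceil\frac{128\Lambda}{\vartheta^2b}\Big\rceil,\qquad H=\frac{C\Lambda}{\vartheta^2d}.\]
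Here $H$ is polylogarithmic. Draw matrices $\Phi_1,\Phi_1',\dots,\Phi_J,\Phi_J'\in\R^{b\times d}$ whose rows are independent uniformly random rows of $\Phi$. Call the draw \emph{balanced} if no row index is used more than $H$ times in all. Define a seminorm on $d\times d$ matrices by
\[T(W)=\sum_{j=1}^J\|\Phi_jW\Phi_j'^{\,T}\| .\]
It depends on only $Jb^2=\tO(db)$ linear measurements of $W$.

\begin{lemma}\label{lem:sketch}
\begin{enumerate}
\item For each fixed $W$, $\Pr[T(W)<\|W\|/H]\le e^{-\Lambda}$.
\item The draw is balanced with probability at least $0.99$. For a balanced draw, $T(xy^T)\le H\|x\|\|y\|$ for all $x,y$.
\item For a balanced draw and $q\ge d$ independent, centered, sub-Gaussian vectors $z_i\in\R^d$ with identity covariance, $\E\,T(\sum_i(z_iz_i^T-I))\le CH^2d\sqrt{q/b}$.
\end{enumerate}
\end{lemma}

The remaining parameters are
\begin{gather*}
p=\epsilon/60,\qquad m=pN,\qquad L=\ln(NR),\qquad r=\varrho+C\sqrt{dL},\qquad\Delta=H(r^2+d),\\
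\tau=CH^2\big(d\sqrt{m/b}+m\varrho^2\big),\qquad\tau'=\tau+\Delta\ln(1/\eta),\qquad\lambda=2m+H\tau',\qquad\sigma^2=4\lambda .
\end{gather*}
In particular $\sigma^2\ge4r^2\ln(1/\eta)$. To form $a_i$, project $x_i-\mu_0$ onto the ball of radius $r$, and round each coordinate toward zero to a multiple of $(NR)^{-5}$. For $S\subseteq[N]$ let $V_S=\sum_{i\in S}a_ia_i^T$. We use two tests of the certificate $\|V_S\|\le\lambda$.

\begin{itemize}
\item \texttt{Sketch-Test} draws the sketch and rejects if it is not balanced. Otherwise it accepts with probability $\chi(T(V_S-|S|I))$, where $\chi(y)=e^{-(y-\tau)_+/\Delta}$ for $y\le\tau'$ and $\chi(y)=0$ for $y>\tau'$.
\item \texttt{Exact-Test} accepts if $\mathrm{tr}\big((V_S/\lambda)^{\lceil\log_2d\rceil}\big)\le d$. It accepts whenever $\|V_S\|\le\lambda$, and only when $\|V_S\|\le2\lambda$. If it accepts $S$, it accepts every subset of $S$, by monotonicity of eigenvalues.
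\end{itemize}
The second test is slow, and we run it only with probability $\eta$. Its role is to cover the jump of $\chi$ at $\tau'$.

\paragraph{The corrected Gaussian release.} Gaussian noise $\sigma z$ fails to hide $a_i$ when $\ip{a_i}z$ is large. We reject such noise vectors with a suitable probability. Let $h(x)=\max_{0\le y\le1}(xy-y^2/2)$, and define
\[F_{S,z}(u)=\sum_{i\in S}h\Big(\frac{\ip{a_i}{z+u}}{\sigma}-1\Big)-\frac{\|u\|^2}2,\qquad\Gamma_{S,z}(u)=\sum_{i\in S}h'\Big(\frac{\ip{a_i}{z+u}}{\sigma}-1\Big)\frac{a_i}\sigma .\]
The penalty $\psi_S(z)\ge0$ is computed as follows. If $\ip{a_i}z\le\sigma$ for all $i\in S$, it is $0$. Otherwise start at $u=0$ and repeat $u\leftarrow\Gamma_{S,z}(u)$ for $\lceil\log_2N\rceil+3$ steps, with rounding error of norm at most $1/10$ per step. Then evaluate $F_{S,z}(u)$ from below to within $1/8$, and take the positive part.

Let $\mathcal C=[-3N\sigma,3N\sigma]^d$. For $\theta=\sum_{i\in S}a_i+\sigma z\in\mathcal C$, write
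\[f_S(\theta)=(2\pi\sigma^2)^{-d/2}\exp\big(-\|z\|^2/2-\psi_S(z)\big).\]

\begin{lemma}\label{lem:gauss}
If $i\notin S$ and $\|V_{S\cup\{i\}}\|\le2\lambda$, then $f_{S\cup\{i\}}\le e^2f_S$ on $\mathcal C$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\texttt{Certify-and-Release}}\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE batch $x_1,\dots,x_N$, center $\mu_0$, radius $\varrho$
\STATE Put each index in $S$ independently with probability $p$.
\STATE With probability $1/2$, return $\bot$.
\STATE With probability $\eta$, draw $\theta$ uniformly from $\mathcal C$ and return $\mu_0+\theta/m$.
\STATE If $|S|>2m$, return $\bot$.
\STATE Run \texttt{Exact-Test} with probability $\eta$, and \texttt{Sketch-Test} otherwise. If it rejects, return $\bot$.
\STATE Draw $z\sim\cN(0,I_d)$ and set $\theta=\sum_{i\in S}a_i+\sigma z$. If $\theta\notin\mathcal C$, return $\bot$.
\STATE With probability $e^{-\psi_S(z)}$, return $\mu_0+\theta/m$. Otherwise return $\bot$.
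\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{Pure-Streaming-Mean}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $80\lceil\log_2(R/\alpha)\rceil$ consecutive batches of $N$ samples
\STATE $\mu_0\leftarrow0$, $\varrho\leftarrow R$
\FOR{each batch, while $\varrho>\alpha$}
\STATE Run \texttt{Certify-and-Release} on the batch with $\mu_0$ and $\varrho$.
\STATE If it returns a point, set $\mu_0$ to that point, rounded to multiples of $(NR)^{-5}$, and halve $\varrho$.
\ENDFOR
\RETURN $\mu_0$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:privacy}
For every $\mu_0$ and $\varrho$, Algorithm \ref{alg:refine} is $\epsilon$-differentially private.
\end{lemma}

\begin{lemma}\label{lem:accuracy}
Let the batch be drawn independently from a sub-Gaussian distribution with identity covariance and mean $\mu$, where $\|\mu-\mu_0\|\le\varrho$. Suppose that, for a sufficiently large constant $C$,
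\[m\ge L^C\left(\frac d{\alpha^2}+\frac{d^{4/3}}{\alpha^{4/3}b^{1/3}}\right).\]
Then Algorithm \ref{alg:refine} returns a point with probability at least $1/4$. It returns a point farther than $\varrho/4$ from $\mu$ with probability at most $1/N$.
\end{lemma}

Running time below is counted in real arithmetic, with unit cost for elementary functions and for uniform and Gaussian draws. Memory is counted in bits, as in Definition \ref{def:stream}.

\begin{theorem}\label{thm:upper}
For every $1\le b\le d$ there is an $\epsilon$-differentially private streaming estimator on
\[n=\tO\left(\frac d{\epsilon\alpha^2}+\frac{d^{4/3}}{\epsilon\,\alpha^{4/3}\,b^{1/3}}\right)\]
samples with the following properties. For every sub-Gaussian distribution with identity covariance and mean of norm at most $R$, it has error at most $\alpha$ with probability at least $9/10$. On every input, it uses $\tO(db)$ bits of memory, runs in expected time $\tO(ndb)$, and makes a single pass with probability at least $1-1/d$.
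\end{theorem}

\begin{proof}
Raise $b$ to $\lceil200/\vartheta^2\rceil$ if it is smaller, and run Algorithm \ref{alg:main} with the least $N\ge d$ allowed by Lemma \ref{lem:accuracy}.

\emph{Privacy.} Each sample enters one call of Algorithm \ref{alg:refine}, and later calls depend on it only through the output of that call. So Lemma \ref{lem:privacy} gives $\epsilon$-differential privacy.

\emph{Accuracy.} By Lemma \ref{lem:accuracy}, the promise $\|\mu-\mu_0\|\le\varrho$ is ever broken with probability $O(L/N)\le1/20$. While it holds, each halving takes at most four batches in expectation. By Markov's inequality, the probability that the promise holds throughout but the batches run out with $\varrho>\alpha$ is at most $1/20$.

\emph{Memory and passes.} One pass over a batch computes $|S|$, the sum $\sum_{i\in S}a_i$, the matrices $\sum_{i\in S}(\Phi_ja_i)(\Phi_j'a_i)^T$, and whether some $\ip{a_i}z$ exceeds $\sigma$. Up to fixed scalings, these are $\tO(db)$ integers of $O(L)$ bits.

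More passes are needed in only two cases. With probability at most $\eta$ we run \texttt{Exact-Test}. It applies $V_S$ repeatedly to each basis vector, in $O(d\log d)$ passes and exact arithmetic on $\tO(d)$ bits. With probability at most $Ne^{-\sigma^2/(2r^2)}\le N\eta^2$, some $\ip{a_i}z$ exceeds $\sigma$. Computing $\psi_S(z)$ then takes $O(\log N)$ passes and $\tO(d)$ bits, since all quantities are polynomially bounded when $\theta\in\mathcal C$. Over the $O(L)$ batches, these cases have total probability at most $1/d$.

\emph{Time.} Each sample takes one multiplication by $\Phi$ and $\tO(db)$ further operations. Subtracting $|S|\Phi_j\Phi_j'^{\,T}$ and evaluating $T$ takes $\tO(d^2b)$ operations per batch. To evaluate $T$ exactly, replace the spectral norm in its definition by a Schatten norm whose order is the least power of two above $\log_2d$, and use repeated squaring. Then $T$ is still a seminorm, is unchanged on rank-one matrices, and grows by a factor between $1$ and $2$, so Lemma \ref{lem:sketch} still holds. The two rare cases add $\tO(nd)$ to the expected time.
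\end{proof}

Theorem \ref{thm:main} follows. For the lower bound, apply Theorem \ref{thm:lower} with $\epsilon=1$ and $D=d$. For the upper bound, apply Theorem \ref{thm:upper} with the largest $b\le d$ whose memory requirement is at most $B$.

\section{Discussion}

An informal calculation explains the exponents. Take $\alpha$ and $\epsilon$ constant and $n=td$. Moving about $d$ samples by distance $t$ in a common direction shifts the mean by a constant, and creates an eigenvalue of order $t$ in the empirical covariance. Pure privacy requires the estimator to notice this except with probability $e^{-\Omega(d)}$. In a $b\times b$ submatrix, the eigenvalue appears with size $tb/d$ against sampling noise $\sqrt{b/n}$, so it is visible once $b\ge d/t^3$. Reaching the required confidence takes about $d/b$ submatrices. Together they have $db=d^5/n^3$ entries. Theorem \ref{thm:lower} shows that no other use of memory does substantially better.

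Several questions remain open. First, our bounds match in $d$, $\alpha$, and $B$ for pure privacy with constant $\epsilon$. We do not claim that they match as $\epsilon\to0$, or for $\delta>0$. Second, the lower bound concerns memory and passes. It does not exclude a nearly-linear-time, sample-optimal algorithm with random access to its input. Third, the lower bound applies to any estimator that is also robust or also handles heavy tails, since such an estimator must handle clean Gaussian data. Our algorithm, however, uses the identity covariance and is not accurate under corruption. Finally, the algorithm uses the advice $\Phi$, and with small probability it rereads the data and its random tape. We do not know whether the same tradeoff can be achieved when every run must finish in one pass.

\section{Conclusion}

Certificates of robustness were proposed as a convenient way to obtain private estimators. For pure privacy, the memory needed to check one is an intrinsic cost: estimating a Gaussian mean from $n$ samples takes about $d+d^5/n^3$ bits, which is quadratic in the dimension at the optimal sample size. Checking a certificate on a sketch and adding Gaussian noise, with rare corrections, attains this bound up to logarithmic factors.

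\section{Appendix}

\subsection{Proof for Lemma \ref{lem:transcript}}
\begin{proof}
List the states at the end of each block, pass after pass, writing a state of $k$ bits in a self-delimiting code of $2k+2$ bits. Let $t$ be this string, cut off after $4MB$ bits. There are at most $2^{4MB+1}\le e^{4MB}$ possible values. Call $(\omega,t)$ complete if $t$ contains the whole of the halting state. Such a pair determines the output. A run with $P$ passes and largest state length $k\ge1$ writes at most $PM(2k+2)\le4MPk$ bits, so it is complete if $Pk\le B$.

For fixed $\omega$, an input produces $t$ exactly when each block, started from each state that $t$ records before it, leads to the state or partial code word that $t$ records after it. This is a separate condition on each block.
\end{proof}

\subsection{Proof for Lemma \ref{lem:shift}}
\begin{proof}
Fix $v$. Let $Z\sim\gamma$ and $\xi\sim\cN(0,I_d)$ be independent, and put
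\[G=Z^Tv+\sqrt{1-\|v\|^2}\,\xi .\]
Then $G\sim\cN(0,I_d)$, and the law of $Z$ given $G=g$ is $\gamma_{v,g}$. By Bayes' rule, $g\mapsto\gamma_{v,g}(A)/\gamma(A)$ is the density of the law of $G$ given $Z\in A$ with respect to the law of $G$. Hence
\[\E_g\ln\frac{\gamma(A)}{\gamma_{v,g}(A)}=\KL\big(\mathrm{law}(G)\,\big\|\,\mathrm{law}(G\mid Z\in A)\big).\]
Let $(Z,Y)$ be the coupling of Fact \ref{fact:T2}, which does not depend on $v$. The two laws on the right are mixtures, over this coupling, of Gaussians with covariance $(1-\|v\|^2)I$ and means $Z^Tv$ and $Y^Tv$. By joint convexity of relative entropy, the right side is at most
\[\frac{\E\|(Y-Z)^Tv\|^2}{2(1-\|v\|^2)}\le\E\|(Y-Z)^Tv\|^2 .\]
Averaging over $v$ gives at most $\zeta\,\E\|Y-Z\|_F^2\le2\zeta\ln(1/\gamma(A))$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:params}}
\begin{proof}
The upper bound on $n$ gives $\kappa\ge\lfloor10^{-5}\cdot400^2\rfloor=1$. Since $\epsilon n\ge d\ge D$, we have $200\le w\le201\epsilon n/D$. Therefore
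\[\ell\le\frac{201\cdot10^{-5}\,d^2}{\alpha^2\epsilon n}\le\frac{d^2}{\alpha^4n}\le n .\]
It follows that $M\ell\le2n$ and $M\kappa\le2n/w\le D/(100\epsilon)$. The first bound on $\ell$ also gives
\[Md(\beta^2\ell)^2\le2nd\beta^4\ell\le402\cdot10^{-5}\,\frac{\alpha^2D^2}{\epsilon d}\le\frac D{200}.\]
Next, $\|v\|^2=\beta^2\ell(w-1)\le\beta^2w^2\kappa\le201^2\cdot10^{-5}<1/2$. The coordinates of $v$ are exchangeable and sum to zero. So $\E vv^T$ is $\|v\|^2/(\ell-1)$ times the projection orthogonal to $\one$. Finally, $\ell(w-1)/(\ell-1)\le w$ because $w\le\ell$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:sketch}}
\begin{proof}
(1) Let $u$ be a unit vector. By \eqref{eq:spread} and the Paley--Zygmund inequality, at least a $\vartheta^2/4$ fraction of the entries of $\Phi u$ have magnitude at least $\vartheta/(2\sqrt{d'})$. By a Chernoff bound,
\begin{equation}\label{eq:rows}
\Pr\Big[\|\Phi_ju\|^2<\frac{\vartheta^4b}{32d'}\Big]\le e^{-\vartheta^2b/32}.
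\end{equation}
If $u$ is a top left singular vector of $W$, then $\|\Phi_jW\|\ge\|W\|\|\Phi_ju\|$. If $u'$ is a top right singular vector of $\Phi_jW$, then $\|\Phi_jW\Phi_j'^{\,T}\|\ge\|\Phi_jW\|\|\Phi_j'u'\|$, and $u'$ is independent of $\Phi_j'$. Applying \eqref{eq:rows} twice, the $j$th term of $T(W)$ is below $\vartheta^4b\|W\|/(32d')$ with probability at most
\[2e^{-\vartheta^2b/32}\le\tfrac14e^{-\vartheta^2b/64},\]
where we used $b\ge200/\vartheta^2$. The terms are independent. So at least half of them are this small with probability at most
\[2^J\big(\tfrac14e^{-\vartheta^2b/64}\big)^{J/2}=e^{-\vartheta^2bJ/128}\le e^{-\Lambda}.\]
Otherwise $T(W)\ge\vartheta^4Jb\|W\|/(64d')\ge2\vartheta^2\Lambda\|W\|/d'\ge\|W\|/H$.

(2) For a large enough constant in $H$, we have $Jb\le Hd/100$. The number of uses of a given row is then binomial with mean at most $H/50$, and exceeds $H$ with probability at most $2^{-H}$. A union bound over the $d'$ rows proves the first claim. For a balanced draw, $\sum_j\|\Phi_jx\|^2\le H\|x\|^2$, and likewise for the $\Phi_j'$. By Cauchy--Schwarz, $T(xy^T)=\sum_j\|\Phi_jx\|\|\Phi_j'y\|\le H\|x\|\|y\|$.

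(3) Let $W=\sum_i(z_iz_i^T-I)$, and let $\Pi_j$ be the projection onto the span of the rows of $\Phi_j$ and $\Phi_j'$. This span has dimension at most $2b$. Since $\|\Phi_j\|,\|\Phi_j'\|\le\sqrt H$, the $j$th term of $T(W)$ is at most $H\|\Pi_jW\Pi_j\|$. By Fact \ref{fact:cov} and $q\ge b$, its expectation is at most $CH\sqrt{qb}$. Sum over $j$ and use $J\le Hd/b$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:gauss}}
\begin{proof}
Let $\psi_S^*(z)=\max_uF_{S,z}(u)$, which is at least $F_{S,z}(0)\ge0$. We first show that
\begin{equation}\label{eq:approx}
\psi_S^*(z)-\tfrac12\le\psi_S(z)\le\psi_S^*(z)\qquad\text{whenever }\|V_S\|\le2\lambda .
\end{equation}
The function $h'$ clips its argument to $[0,1]$, so it is $1$-Lipschitz. Hence $\Gamma=\Gamma_{S,z}$ is Lipschitz with constant $\|V_S\|/\sigma^2\le1/2$. Since $\nabla F_{S,z}(u)=\Gamma(u)-u$, the maximizer $u^*$ is the unique fixed point of $\Gamma$, and $\|u^*\|\le Nr/\sigma\le N$.

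If $\ip{a_i}z\le\sigma$ for all $i\in S$, then $\Gamma(0)=0$, so $\psi_S^*(z)=F_{S,z}(0)=0=\psi_S(z)$. Otherwise the iteration ends at a point with $\|u-u^*\|\le1/8+1/5<1/2$. The sum in $F_{S,z}$ is convex in $u$, so $F_{S,z}(u)\ge F_{S,z}(u^*)-\|u-u^*\|^2/2$. Together with the evaluation error of $1/8$, this proves \eqref{eq:approx}.

Now fix $\theta$, and let $z=(\theta-\sum_{j\in S}a_j)/\sigma$. Substitute the definition of $h$ into $F_{S,z}$ and maximize over $u$ first. This gives
\[\psi_S^*(z)=\max_{y\in[0,1]^S}\Big\{\sum_{j\in S}y_j\frac{\ip{a_j}z}\sigma+\frac1{2\sigma^2}\Big\|\sum_{j\in S}y_ja_j\Big\|^2-\sum_{j\in S}\Big(y_j+\frac{y_j^2}2\Big)\Big\}.\]
Adding $\|z\|^2/2$ completes the square:
\[\Psi_S(\theta):=\frac{\|z\|^2}2+\psi_S^*(z)=\max_{y\in[0,1]^S}\Big\{\frac1{2\sigma^2}\Big\|\theta-\sum_{j\in S}(1-y_j)a_j\Big\|^2-\sum_{j\in S}\Big(y_j+\frac{y_j^2}2\Big)\Big\}.\]
Taking $y_i=1$ in the same formula for $S\cup\{i\}$ shows that $\Psi_{S\cup\{i\}}(\theta)\ge\Psi_S(\theta)-3/2$. Since $V_S\preceq V_{S\cup\{i\}}$, the bound \eqref{eq:approx} applies to both sets. Therefore
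\[(2\pi\sigma^2)^{d/2}f_{S\cup\{i\}}(\theta)\le e^{1/2-\Psi_{S\cup\{i\}}(\theta)}\le e^{2-\Psi_S(\theta)}\le e^2(2\pi\sigma^2)^{d/2}f_S(\theta).\qedhere\]
\end{proof}

\subsection{Proof for Lemma \ref{lem:privacy}}
\begin{proof}
Regard the output as $\theta$ or $\bot$. Let $\nu_S$ be its law given the subsample $S$. This law depends only on the samples in $S$. Let $\pi(S)$ be the probability of passing steps 4 and 5, and let $U=(6N\sigma)^{-d}$ be the uniform density on $\mathcal C$. Then $\nu_S(\bot)\in[1/2,1]$, and the rest of $\nu_S$ lies on $\mathcal C$, with density
\[\tfrac12\big(\eta U+(1-\eta)\pi(S)f_S(\theta)\big).\]
Fix $i\notin S$ and write $S^+=S\cup\{i\}$. We claim that, on $\mathcal C$,
\begin{equation}\label{eq:onesided}
\pi(S^+)f_{S^+}\le4e^2\,\pi(S)f_S+\eta U .
\end{equation}
If $|S^+|>2m$, the left side is zero, so assume $|S^+|\le2m$. Let $\pi_0(\cdot)$ be the acceptance probability of \texttt{Sketch-Test}.

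\emph{Case 1: $\|V_{S^+}\|\le\lambda$.} Both sets pass \texttt{Exact-Test}, so $\pi=\eta+(1-\eta)\pi_0$ for both. For a balanced draw, Lemma \ref{lem:sketch}(2) gives $T(a_ia_i^T-I)\le H(r^2+d)=\Delta$. So the two test statistics differ by at most $\Delta$. Whenever $|y-y'|\le\Delta$,
\[\chi(y')\le e\cdot e^{-(y-\tau)_+/\Delta}\le e\,(\chi(y)+\eta).\]
Hence $\pi_0(S^+)\le e(\pi_0(S)+\eta)$, and so $\pi(S^+)\le4\pi(S)$. Lemma \ref{lem:gauss} now gives \eqref{eq:onesided}.

\emph{Case 2: $\|V_{S^+}\|>\lambda$.} Here $\|V_{S^+}-|S^+|I\|>\lambda-2m=H\tau'$, so Lemma \ref{lem:sketch}(1) gives $\pi_0(S^+)\le e^{-\Lambda}$. The penalty is always nonnegative, so $f_{S^+}\le\sigma^{-d}$. Thus \texttt{Sketch-Test} contributes at most $e^{-\Lambda}\sigma^{-d}=\eta U$ to the left side of \eqref{eq:onesided}. \texttt{Exact-Test} contributes only if it accepts $S^+$. In that event $\|V_{S^+}\|\le2\lambda$ and it also accepts $S$, so $\pi(S)\ge\eta$. By Lemma \ref{lem:gauss}, its contribution is $\eta f_{S^+}\le e^2\pi(S)f_S$. This proves \eqref{eq:onesided}.

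Since $4e^2<30$, we conclude that $\nu_{S^+}(E)\le30\,\nu_S(E)$ for every event $E$. Now let $S$ be a random subsample of $[N]\setminus\{i\}$ at rate $p$, and put $\bar\nu=\E\,\nu_S$. This law does not depend on $x_i$. The output law of the algorithm is $(1-p)\bar\nu+p\,\E\,\nu_{S^+}$. For every value of $x_i$, it lies between $(1-p)\bar\nu$ and $(1+29p)\bar\nu$. Replacing $x_i$ therefore changes any probability by a factor of at most $1+30p/(1-p)\le1+\epsilon\le e^\epsilon$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:accuracy}}
\begin{proof}
Put $z_i=x_i-\mu$, $y=\sum_{i\in S}z_i$, and $u=\mu-\mu_0$. By standard sub-Gaussian and binomial tail bounds, the following hold except with probability $N^{-2}$:
\[\max_i\|z_i\|\le C\sqrt{dL},\qquad\big||S|-m\big|\le C\sqrt{mL},\qquad\|y\|\le C\sqrt{mdL},\qquad\|z\|\le C\sqrt{dL}.\]
On this event, $d\le|S|\le2m$, the projection in the definition of $a_i$ has no effect, and $\theta\in\mathcal C$. Also $a_i$ is within $\sqrt d\,(NR)^{-5}$ of $z_i+u$.

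\emph{Probability of an answer.} Apart from rounding,
\[V_S-|S|I=\sum_{i\in S}(z_iz_i^T-I)+uy^T+yu^T+|S|uu^T .\]
Fix a balanced draw and a set $S$ with $d\le|S|\le2m$. By Lemma \ref{lem:sketch}(2), rounding changes $T$ by at most $H$. By Lemma \ref{lem:sketch} and $\E\|y\|\le\sqrt{2md}$, the expected value of $T$ on the right side is at most
\[CH^2d\sqrt{m/b}+2H\varrho\sqrt{2md}+2Hm\varrho^2 .\]
Since $2\varrho\sqrt{2md}\le2m\varrho^2+d$, this is at most $\tau/200$ when the constant in $\tau$ is large enough. By Markov's inequality, $T$ of the right side is at most $\tau/2$ with probability at least $0.99$. On the event above, \texttt{Sketch-Test} then accepts. The penalty is zero except with probability $N\eta^2$. Accounting for steps 2 and 3, the choice of test, and the chance of an unbalanced draw, a point is returned with probability at least $1/4$.

\emph{Error.} Step 3 returns a point with probability at most $\eta$. A point returned in step 7 differs from $\mu$, apart from negligible rounding, by
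\[\Big(\frac{|S|}m-1\Big)u+\frac ym+\frac{\sigma z}m .\]
We have $\sigma^2\le L^{O(1)}\big(m+d\sqrt{m/b}+m\varrho^2\big)$. So on the event above, the squared error is at most
\[L^{O(1)}\left(\frac dm+\frac{d^2}{m^{3/2}b^{1/2}}+\frac{\varrho^2d}m\right).\]
By the assumption on $m$ and $\alpha\le\min\{1,\varrho\}$, this is at most $\varrho^2/16$. The probability of returning a worse point is therefore at most $\eta+N^{-2}\le1/N$.
\end{proof}

\end{document}
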